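# Terminal Embeddings Meet Spanning Coresets: Optimal Pointwise Reduction of Dimension and Sample Size for Subspace Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A terminal embedding reduces the dimension of a data set while preserving the distance from every data point to every query point. We study the corresponding problem for queries that are affine subspaces, which are the models of PCA and subspace clustering. We first show that any $j$-dimensional flat can be replaced by one inside the affine hull of $O(j/\varepsilon)$ data points, without increasing any data point's distance by more than a factor $1+\varepsilon$. This gives spanning coresets of optimal size for all $\ell_z$ objectives at once. We then show that a Gaussian projection to $O(j\log n/\varepsilon^2)$ dimensions extends to *every* $j$-dimensional flat as an *affine* terminal embedding. If a $\delta$ fraction of the data may be ignored, then $O(j\log(1/\delta)/\varepsilon^2)$ dimensions suffice for any sample size. Finally, we prove a matching $\Omega(j\log n/\varepsilon^2)$ lower bound for arbitrary nonlinear, data-dependent embeddings, when $j/\varepsilon$ is at most a small power of $n$.

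## 1 Introduction

Many unsupervised learning methods fit one or several low-dimensional flats to high-dimensional data. PCA minimizes the sum of squared distances. Robust methods minimize the sum of distances, a trimmed sum, a quantile, or the number of outliers. Existing reductions of dimension or sample size mostly preserve one particular aggregate of the distances. A reduction that preserves *each* distance, for *each* candidate flat, serves all of these objectives together.

For models made of points, such reductions are well understood. Terminal embeddings (Elkin et al., 2017) preserve the distances between $n$ data points and arbitrary query points. Mahabadi et al. (2018) obtained distortion $1+\varepsilon$ in dimension $O(\varepsilon^{-4}\log n)$. Narayanan and Nelson (2019) improved this to $O(\varepsilon^{-2}\log n)$, which matches the lower bound of Larsen and Nelson (2017).

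Less is known for flats. Magen (2007) preserves distances to flats spanned by data points, of which there are finitely many. Kerber and Raghvendra (2015) and Charikar and Waingarten (2025) preserve the optimal $\ell_z$ cost, and the latter point out that they obtain no guarantee for all solutions. Bucarelli et al. (2023) identify the lack of terminal embeddings for subspaces as a major obstacle in the learning theory of subspace clustering. A terminal embedding cannot be linear, so it need not map subspaces to subspaces. They report being unable to find a dimension reduction with a per-point guarantee for all subspaces, and use instead a family of maps with additive error.

On the side of sample size, Shyamalkumar and Varadarajan (2012) showed that $\widetilde O(j^2/\varepsilon)$ data points span a $(1+\varepsilon)$-approximate subspace for the $\ell_z$ cost. Such a set is called a spanning coreset. The optimal size is $\Theta(j/\varepsilon)$ for $z=2$ (Deshpande and Vempala, 2006; Guruswami and Sinop, 2012), and Woodruff and Yasuda (2024) obtained $\widetilde O(j/\varepsilon)$ for $1<z<2$.

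In this paper we determine the optimal bounds for both reductions in their pointwise form. We first show that $O(j/\varepsilon)$ points suffice for a spanning coreset under any monotone objective. We then use this result to construct terminal embeddings for flats. Although no dimension-reducing terminal embedding is affine on the whole space, one fixed projection of the data has an affine terminal extension to each flat separately. Conversely, each flat in the projected space can be lifted back. Finally, we show that the target dimension is optimal among all embeddings.

**Organization** Section 2 describes the sample reduction and Section 3 the terminal extension. Section 4 combines them to recover a solution from the projected data. Section 5 states the guarantees and the lower bound, and Section 6 discusses remaining questions. Proofs are in Appendix A.

**Notation** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\langle\cdot,\cdot\rangle$ for the standard inner product of vectors or matrices. $P_V$ is the orthogonal projector onto $V$, and $P_V^\perp=I-P_V$. A *subspace* is linear, and a *$j$-flat* is an affine subspace of dimension at most $j$. We identify $\mathbb R^t$ with the first summand of $\mathbb R^t\oplus\mathbb R^q$. The expression $a=(1\pm\varepsilon)b$ means $(1-\varepsilon)b\le a\le(1+\varepsilon)b$. The constant $C$, and those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute. Throughout, $\Pi\in\mathbb R^{t\times d}$ has independent $\mathcal N(0,1/t)$ entries.

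## 2 Sample Reduction as Least Squares with a Volume Bonus

Closeness to a flat can be written as a regression constraint. Let $K\subset\mathbb R^d\times\mathbb R^q$ be a set of pairs $(x,c)$, and suppose that some matrix $B$ satisfies

$$\|x-Bc\|\le1\qquad\text{for all }(x,c)\in K.\tag{2.1}$$

In our application $x$ is a data point and $c$ holds the coordinates of its nearest point on the flat. Both are divided by the distance to the flat.

For a multiset $S$ of pairs, define

$$G_S=\sum_{(x,c)\in S}cc^\top,\qquad B_S=\Big(\sum_{(x,c)\in S}xc^\top\Big)G_S^{-1},\qquad L(S)=\sum_{(x,c)\in S}\|x-B_Sc\|^2 .$$

The columns of the least-squares fit $B_S$ lie in the span of the selected points. We want a small $S$ whose fit is accurate on all of $K$. Maximizing $L$ selects points that are hard to fit, but may leave some directions of $c$ poorly determined. Maximizing $\det G_S$ determines all directions, but ignores the residuals. For an integer $m>2q$ we therefore use

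$$\Phi(S)=L(S)+\eta\log\det G_S,\qquad \eta=\frac m{m-2q},\tag{2.2}$$

with $\Phi(S)=-\infty$ when $G_S$ is singular.

> **Algorithm 1: Exchange.**
> **Input:** a finite set $K$ whose vectors $c$ span $\mathbb R^q$, and an integer $m>2q$.
> 1. Choose a multiset $S$ of $m$ pairs with $G_S\succ0$.
> 2. Remove the pair whose removal decreases $\Phi$ least. Call the result $T$.
> 3. If some $(x,c)\in K$ has $\Phi(T+(x,c))>\Phi(S)$, set $S=T+(x,c)$ and return to step 2.
> 4. Output $T$ and $B_T$.

Exchange algorithms for the determinant alone come from optimal design (Fedorov, 1972; Madan et al., 2019). For $q=1$ and $c\equiv1$, the procedure is close to the coreset construction for enclosing balls of Bădoiu and Clarkson (2008).

## 3 Terminal Embeddings for Flats

Every $j$-flat lies in a subspace of dimension $q=j+1$, so it suffices to treat a query subspace $U$. We seek a linear map $\varphi:U\to\mathbb R^t\oplus\mathbb R^q$ with

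$$\|\Pi x-\varphi(u)\|=(1\pm\varepsilon)\|x-u\|\qquad\text{for all data points }x\text{ and all }u\in U.$$

For a query point, Mahabadi et al. (2018) and Narayanan and Nelson (2019) proceed in three steps. They move the origin to the nearest data point, match inner products by a minimax argument, and restore the norm with an extra coordinate. We follow this outline.

The role of the nearest data point is played by an *anchor*. This is a subspace $V$, spanned by fewer than $3q$ data points, such that

$$\operatorname{dist}(x,V)\le2\operatorname{dist}(x,U)\quad\text{for every data point }x.\tag{3.1}$$

Section 2 provides one. There are few possible anchors, so $\Pi$ is nearly isometric on all of them. Orthogonally to $V$, (3.1) turns additive errors into relative errors.

> **Algorithm 2: Terminal extension.**
> **Input:** data $X$, projection $\Pi$, and a subspace $U$ of dimension at most $q$.
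> 1. Find an anchor $V$, and set $Q=P_{\Pi V}^\perp\Pi$.
> 2. Choose $H\in\mathbb R^{d\times q}$ such that $HH^\top$ is the projector onto $P_V^\perp U$.
> 3. Among $W\in\mathbb R^{t\times q}$ with $\|W\|\le1$ and columns orthogonal to $\Pi V$, minimize $\max_r\|H^\top r-W^\top Qr\|/\|r\|$. Here $r$ ranges over the nonzero residuals $P_V^\perp x$, $x\in X$.
> 4. Output $\varphi(u)=\big(\Pi P_Vu+WH^\top u,\ (I-W^\top W)^{1/2}H^\top u\big)$.

The $q$ directions of the query must be matched together, so that their images remain orthonormal. This is the operator-norm constraint in step 3. Its dual asks that $Q$ preserve the *nuclear norm* of certain matrices built from the residuals. That condition replaces the convex hull distortion of Narayanan and Nelson.

## 4 Recovery from the Projected Data

The two reductions combine to turn any flat fitted to $\Pi X$ into a flat for $X$ supported on few data points.

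> **Algorithm 3: Recovery.**
> **Input:** data $x_1,\dots,x_n$, projection $\Pi$, a $j$-flat $F'\subset\mathbb R^t$, and $\varepsilon,\tau>0$.
> 1. Replace $F'$ by the affine hull of its nearest points to $\Pi x_1,\dots,\Pi x_n$. Let $q=\dim F'+1$, and let $c_i=(1,u_i)\in\mathbb R^q$ be affine coordinates of these points.
> 2. Set $\rho_i=(1+\varepsilon)\operatorname{dist}(\Pi x_i,F')+\tau$.
> 3. Run Algorithm 1 on the pairs $(x_i/\rho_i,\,c_i/\rho_i)$ with $m=\lceil q/\varepsilon\rceil+2q$.
> 4. Output the flat $\{B_T(1,u):u\in\mathbb R^{q-1}\}$.

Only coordinates and weights are carried over from the projected space. The parameter $\tau$ avoids division by zero and may be arbitrarily small.

## 5 Theoretical Analysis

We state the guarantee for sample reduction first, then the embedding theorem and its consequences, and finally the lower bound.

### 5.1 Pointwise spanning coresets

**Lemma 5.1.** *Let $K$ be compact and satisfy (2.1), let its vectors $c$ span $\mathbb R^q$, and let $m>2q$. There is a multiset $T$ of $m-1$ pairs from $K$ such that*

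$$\|x-B_Tc\|^2\le\frac m{m-2q}\qquad\text{for all }(x,c)\in K.$$

*If $K$ is finite, Algorithm 1 outputs such a $T$.*

**Theorem 5.2.** *Let $X\subset\mathbb R^d$ be finite and nonempty, let $F$ be a $j$-flat, and let $\varepsilon>0$. There are a set $T\subseteq X$ with $|T|<(j+1)(1/\varepsilon+2)$ and a $j$-flat $\widehat F\subseteq\operatorname{aff}T$ such that*

$$\operatorname{dist}(x,\widehat F)\le(1+\varepsilon)\operatorname{dist}(x,F)\qquad\text{for all }x\in X.$$

*The same holds for subspaces of dimension at most $q\ge1$, with $\operatorname{span}T$ in place of $\operatorname{aff}T$ and $|T|<q(1/\varepsilon+2)$.*

**Remark.**

- Taking $F$ optimal gives a spanning coreset of size $O(q/\varepsilon)$ for every $\ell_z$ cost, $1\le z\le\infty$, with no dependence on $z$. The same holds for trimmed and quantile costs.
- The size is optimal up to a constant. Take $q$ mutually orthogonal copies of $\{e_0+e_i:1\le i\le N\}$ with $N>1/\varepsilon$. Every point is at distance $1$ from the span of the $q$ copies of $e_0$. If $T$ contains $s<N$ points of one copy, the other points of that copy have squared distance $1+1/(s+1)$ from $\operatorname{span}T$. So for $\varepsilon\le1$, each copy needs $s\ge1/(3\varepsilon)-1$.

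### 5.2 Analysis of the terminal embedding

We allow the data items themselves to be subspaces, which we call *terminals*. A data point $x$ corresponds to the terminal $\operatorname{span}\{x\}$.

**Theorem 5.3.** *Let $p,q\ge1$ and $\varepsilon,\delta,\beta\in(0,1/2)$. Let $\mu$ be a finitely supported probability distribution on subspaces of $\mathbb R^d$ of dimension at most $p$. Suppose that*

$$t\ge C\,\frac{q\,\big(p+\log(1/\delta)\big)+\log(1/\beta)}{\varepsilon^2}.$$

*With probability at least $1-\beta$ over $\Pi$, both of the following hold.*

*(i) For every subspace $U\subseteq\mathbb R^d$ of dimension at most $q$, there is a linear map $\varphi:U\to\mathbb R^t\oplus\mathbb R^q$ such that, for a set of terminals $E$ of mass at least $1-\delta$,*

$$\|\Pi x-\varphi(u)\|=(1\pm\varepsilon)\|x-u\|\qquad\text{for all }x\in E,\ u\in U.$$

*(ii) For every subspace $U'\subseteq\mathbb R^t$ of dimension at most $q$, there is a linear map $\psi:U'\to\mathbb R^d\oplus\mathbb R^q$ such that, for a set of terminals $E$ of mass at least $1-\delta$,*

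$$\|x-\psi(u)\|=(1\pm\varepsilon)\|\Pi x-u\|\qquad\text{for all }x\in E,\ u\in U'.$$

The exceptional terminals may depend on the query. If $\mu$ is the empirical distribution of $n$ terminals and $\delta=1/(3n)$, there are none. This gives the embedding for flats.

**Corollary 5.4.** *Let $X\subset\mathbb R^d$ have $n\ge2$ points, and let $t\ge C\varepsilon^{-2}((j+1)\log n+\log(1/\beta))$. With probability at least $1-\beta$, the following hold simultaneously.*

*(a) For every $j$-flat $F$ there is an affine map $\varphi:F\to\mathbb R^{t+j+1}$ with $\|\Pi x-\varphi(u)\|=(1\pm\varepsilon)\|x-u\|$ for all $x\in X$ and $u\in F$. In particular,*

$$\operatorname{dist}(\Pi x,\varphi(F))=(1\pm\varepsilon)\operatorname{dist}(x,F)\qquad\text{for all }x\in X.$$

*(b) For every $j$-flat $F'\subseteq\mathbb R^t$, Algorithm 3 outputs a $j$-flat $\widehat F$ in the affine hull of fewer than $(j+1)(1/\varepsilon+2)$ data points, with*

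$$\operatorname{dist}(x,\widehat F)\le(1+\varepsilon)^2\operatorname{dist}(\Pi x,F')+(1+\varepsilon)\tau\qquad\text{for all }x\in X.$$

*(c) For every $d\times d$ matrix $0\preceq A\preceq I$ with $\operatorname{tr}A\le j+1$, there is a $t\times t$ matrix $0\preceq A'\preceq I$ with $\operatorname{tr}A'\le j+1$ such that*

$$(\Pi x)^\top(I-A')\Pi x=(1\pm3\varepsilon)\,x^\top(I-A)x\qquad\text{for all }x\in X.$$

For bounded losses the dependence on $n$ disappears.

**Corollary 5.5.** *Let $x$ have a finitely supported distribution on $\mathbb R^d$, and let $t\ge C\varepsilon^{-2}((j+1)\log(k/\delta)+\log(1/\beta))$. With probability at least $1-\beta$, for every union $\mathcal F'\subset\mathbb R^t$ of $k$ $j$-flats there is a union $\mathcal F\subset\mathbb R^d$ of $k$ $j$-flats such that*

$$\mathbb E\,\ell\Big(\frac{\operatorname{dist}(x,\mathcal F)}{1+\varepsilon}\Big)\le\mathbb E\,\ell\big(\operatorname{dist}(\Pi x,\mathcal F')\big)+\delta$$

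*for every nondecreasing $\ell:[0,\infty)\to[0,1]$. The same holds with the roles of $(x,\mathbb R^d)$ and $(\Pi x,\mathbb R^t)$ exchanged.*

**Remark.**

- Queries may depend arbitrarily on $\Pi$, and there is no assumption on norms or aspect ratio.
- Corollary 5.5 requires neither convexity nor continuity of the loss. It covers outlier counting, as in RANSAC.
- Corollary 5.4(c) covers the forms $\lambda x^\top(\Sigma+\lambda I)^{-1}x$ for all $\Sigma\succeq0$ with effective dimension $\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}\le j+1$. Up to the factor $\lambda$, these are ridge leverage scores and the Mahalanobis distances of probabilistic PCA.
- With $p=2$, Theorem 5.3 covers polygonal curves with $n$ edges in total. In dimension $O(q\log n/\varepsilon^2)$, each query curve with $q$ vertices maps to a curve with $q$ vertices, and its Fréchet distances to the data are preserved. For other work on curves and time series, see Ebbens et al. (2026) and Munteanu et al. (2026).

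### 5.3 A lower bound for arbitrary embeddings

**Theorem 5.6.** *Let $n$ exceed an absolute constant, and let $j\ge1$ and $0<\varepsilon\le1/200$ satisfy $(j+1)/\varepsilon\le n^{1/20}$. There is a Euclidean set $X$ of at most $n$ points with the following property. If a map $f:X\to\mathbb R^t$ satisfies*

$$\operatorname{dist}(f(x),\operatorname{aff}f(S))=(1\pm\varepsilon)\operatorname{dist}(x,\operatorname{aff}S)\tag{5.1}$$

*for all $x\in X$ and all $S\subseteq X$ with $1\le|S|\le j+1$, then $t=\Omega((j+1)\log n/\varepsilon^2)$.*

**Remark.**

- Every terminal embedding for flats satisfies (5.1). Suppose each $j$-flat $F$ is assigned a flat $F'$ with $\dim F'\le\dim F$ and the same distances to the data up to $1\pm\varepsilon$. For $F=\operatorname{aff}S$ we have $f(S)\subset F'$. By induction on $|S|$, the map $f$ preserves affine independence of $S$ and $F'=\operatorname{aff}f(S)$.
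- Hence Corollary 5.4(a) is optimal in the stated range. The case $j=0$ is the theorem of Larsen and Nelson (2017). Preserving distances to all flats thus costs no more than preserving distances to flats spanned by the data.
- Taking $n$ just below $1/\delta$ shows that the term $q\log(1/\delta)$ in Theorem 5.3 is necessary in the corresponding range.

### 5.4 Comparison with earlier bounds

| Reference | Queries | What is preserved | Dimension |
|---|---|---|---|
| Narayanan and Nelson (2019) | all points | each distance | $O(\log n/\varepsilon^2)$ |
| Magen (2007) | flats spanned by data | each distance | $O(j\log n/\varepsilon^2)$ |
| Kerber and Raghvendra (2015) | best flat | $\ell_z$ cost | $\widetilde O(zj^2\log n/\varepsilon^3)$ |
| Charikar and Waingarten (2025) | best flat | $\ell_z$ cost | $\widetilde O(zj^2/\varepsilon^3)$ |
| Corollary 5.4, Theorem 5.6 | all flats | each distance | $\Theta(j\log n/\varepsilon^2)$ |
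| Theorem 5.3 | all flats | a $1-\delta$ fraction of distances | $O(j\log(1/\delta)/\varepsilon^2)$ |

Table 1: Dimension reduction for $j$-flats, $j\ge1$. The last row is incomparable with the result of Charikar and Waingarten, since an $\ell_z$ cost may be concentrated on the exceptional points.

## 6 Conclusion and Discussion

We determined the number of data points and the number of dimensions needed to represent the distances from a data set to an arbitrary flat. The sample reduction supplies the anchor for the dimension reduction, and it also carries out the recovery.

Our results concern sizes, and we have not analyzed running times. It would be useful to compute the extension of a query flat in time sublinear in $n$, and to replace the Gaussian matrix by a sparse one. Our lower bound treats point terminals with $j/\varepsilon$ polynomially smaller than $n$. It does not address the remaining range, or the dependence on the terminal dimension $p$.

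## A Appendix

### A.1 Proof of Lemma 5.1

We have $L(S)\le m$ on $K^m$ by (2.1). So $\Phi$ is upper semicontinuous there and attains a finite maximum. Let $S$ be a maximizer. For finite $K$ we may instead take the final multiset of Algorithm 1, which terminates because $\Phi$ strictly increases. In both cases, let $T$ be obtained from $S$ by the removal that decreases $\Phi$ least. Then

$$\Phi(T+(x,c))\le\Phi(S)\qquad\text{for all }(x,c)\in K.\tag{A.1}$$

Write $S=\{(x_l,c_l)\}_{l\le m}$ and $h_l=c_l^\top G_S^{-1}c_l\in[0,1]$, so that $\sum_lh_l=q$. When $h_l<1$, the leave-one-out formula for least squares and the matrix determinant lemma give

$$\Phi(S)-\Phi(S-l)=\frac{\|x_l-B_Sc_l\|^2}{1-h_l}-\eta\log(1-h_l).$$

Multiply by $1-h_l$, sum over these $l$, and use $-(1-h)\log(1-h)\le h$. The sum is at most $L(S)+\eta q\le m+\eta q$, and the multipliers add up to $m-q$. Therefore $G_T\succ0$ and

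$$\Phi(S)-\Phi(T)\le\frac{m+\eta q}{m-q}=\eta.$$

Now take any $(x,c)\in K$ and put $s=1+c^\top G_T^{-1}c$. The same update formulas and (A.1) give

$$\frac{\|x-B_Tc\|^2}{s}+\eta\log s=\Phi(T+(x,c))-\Phi(T)\le\eta .$$

Hence $\|x-B_Tc\|^2\le\eta\,s(1-\log s)\le\eta$. ∎

### A.2 Proof of Theorem 5.2

Replace $F$ by the affine hull of its nearest points to $X$, which changes no distance. Write these points as $Bc_x$, where $c_x=(1,u_x)\in\mathbb R^q$ and $q=\dim F+1$. The vectors $c_x$ span $\mathbb R^q$.

For $\tau>0$ let $\rho_x=\operatorname{dist}(x,F)+\tau$. Apply Lemma 5.1 to the pairs $(x/\rho_x,c_x/\rho_x)$ with $m=\lceil q/\varepsilon\rceil+2q$. Since $m/(m-2q)\le1+2\varepsilon$, we get $\|x-B_Tc_x\|\le(1+\varepsilon)\rho_x$ for all $x\in X$.

For $c=(1,u)$ we have

$$B_Tc=\sum_{x\in T}\rho_x^{-2}\,(c_x^\top G_T^{-1}c)\,x .$$

The coefficients sum to $e_1^\top G_TG_T^{-1}c=1$. Thus the flat $\{B_T(1,u)\}$ lies in $\operatorname{aff}T$.

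Let $\tau\to0$ along a sequence on which $T$ and the dimension of this flat are constant. The flats meet a fixed bounded set, so a subsequence converges, and the limit is the required $\widehat F$. For subspaces, use linear coordinates in place of affine ones. ∎

### A.3 Proof of Theorem 5.3

Let $w(K)=\mathbb E\sup_{y\in K}\langle g,y\rangle$ be the Gaussian width. We use the matrix deviation inequality (Liaw et al., 2017): for a fixed symmetric subset $K$ of the unit ball and $\xi\ge0$, with probability at least $1-2e^{-\xi^2}$,

$$\sup_{y\in K}\big|\|\Pi y\|-\|y\|\big|\le C\,\frac{w(K)+\xi}{\sqrt t}.\tag{A.2}$$

Put $\alpha=\delta/3$, and let $\theta$ be a sufficiently small absolute multiple of $\varepsilon$. Let $\mathcal P$ be the set of probability distributions $\pi$ on terminals with $\pi\le\mu/\alpha$. For a subspace $V$, define

$$\mathcal T_V=\Big\{\sum_E\pi(E)\,r_E:\ \pi\in\mathcal P,\ r_E\in P_V^\perp E,\ \sum_E\pi(E)\|r_E\|^2\le1\Big\}\subset V^\perp .$$

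This set is closed under multiplication by scalars in $[-1,1]$.

Call a terminal $E$ *regular* for $V$ if $\|\Pi y\|=(1\pm\theta)\|y\|$ on $V+E$. Call $V$ *good* if the regular terminals have mass at least $1-\alpha$ and

$$\big|\|\Pi y\|-\|y\|\big|\le\theta\|y\|+\frac{\theta s}{\sqrt q}\qquad\text{for all }s\ge0,\ y\in V+s\mathcal T_V.\tag{A.3}$$

**Lemma A.1.** *Fix $V$ with $\dim V\le3qp$. If $t\ge C\theta^{-2}\big(q(p+\log(1/\alpha))+\xi^2\big)$, then $V$ is good with probability at least $1-4e^{-\xi^2}/\alpha$.*

*Proof.* Let $g_E$ be the projection of a standard Gaussian vector $g$ onto $P_V^\perp E$, and let $Z=\sup_{y\in\mathcal T_V}\langle g,y\rangle$. By Cauchy–Schwarz, $Z^2\le\max_{\pi\in\mathcal P}\sum_E\pi(E)\|g_E\|^2$. By Jensen's inequality,

$$\mathbb E\,e^{Z^2/4}\le\alpha^{-1}\sum_E\mu(E)\,\mathbb E\,e^{\|g_E\|^2/4}\le\alpha^{-1}2^{p/2}.$$

Hence $w(\mathcal T_V)\le2\sqrt{p+\log(1/\alpha)}$.

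Let $K$ be the intersection of $V+\sqrt q\,\mathcal T_V$ with the unit ball. Since $\mathcal T_V\subset V^\perp$, we have $w(K)\le\sqrt{3qp}+\sqrt q\,w(\mathcal T_V)$. By (A.2), the deviation on $K$ is at most $\theta$, except with probability $2e^{-\xi^2}$. A nonzero $y\in V+s\mathcal T_V$, divided by $\max(\|y\|,s/\sqrt q)$, lies in $K$. This proves (A.3).

Applying (A.2) to the unit ball of $V+E$ shows that each terminal fails to be regular with probability at most $2e^{-\xi^2}$. By Markov's inequality, the irregular mass exceeds $\alpha$ with probability at most $2e^{-\xi^2}/\alpha$. ∎

For a query $U\subseteq\mathbb R^d$, say that $V$ *covers* $E$ if $\operatorname{dist}(x,V)\le2\operatorname{dist}(x,U)$ for all $x\in E$. For a query $U'\subseteq\mathbb R^t$, say that $V$ covers $E$ if $\operatorname{dist}(\Pi x,\Pi V)\le2\operatorname{dist}(\Pi x,U')$ for all $x\in E$.

**Lemma A.2.** *With probability at least $1-\beta$, every query of either kind has a good subspace $V$ that covers terminals of mass at least $1-\alpha$.*

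*Proof.* *Anchors for a finite list.* Given terminals $E_1,\dots,E_N$, write $V_J=\sum_{i\in J}E_i$. We claim that for any query $U$, some $V_J$ with $|J|\le3q$ covers the whole list.

For a unit vector $x\in\bigcup_iE_i$, let $\rho_x=\operatorname{dist}(x,U)+\tau$. Let $c_x$ be the coordinates of $P_Ux$ in the span of all these projections, which has dimension $q'\le q$. If $q'=0$, take $J=\emptyset$. Otherwise apply Lemma 5.1 with $m=3q'$ to the compact set of pairs $(x/\rho_x,c_x/\rho_x)$. Choosing one terminal that contains each selected point gives $J$ with $\operatorname{dist}(x,V_J)\le\sqrt3\rho_x$. The same $J$ occurs along a sequence $\tau\to0$, which proves the claim. For a query $U'$, apply this argument to the subspaces $\Pi E_i$.

*The good event.* Let $\nu=\lceil16/\alpha^2\rceil$. Draw a list of $N=3q\nu$ independent terminals from $\mu$, independently of $\Pi$. There are at most $(e\nu)^{3q}$ sets $J$ of size at most $3q$. Apply Lemma A.1 with

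$$\xi^2=3q\log(e\nu)+\log\frac{16}{\alpha\beta}=O\big(q\log(1/\delta)+\log(1/\beta)\big).$$

The joint probability that some $V_J$ is not good is at most $\beta/4$. So with probability at least $1-\beta$ over $\Pi$, all $V_J$ are good with probability at least $3/4$ over the list. Fix such a $\Pi$. This event does not refer to any query.

*Coverage.* Now fix a query. We use the sample compression argument of Littlestone and Warmuth (1986). Condition on the terminals indexed by $J$. If $V_J$ leaves mass more than $\alpha$ uncovered, it covers the rest of the list with probability at most $e^{-\alpha(N-3q)}$. The sum of these probabilities over $J$ is at most

$$\big(e\nu\,e^{-\alpha(\nu-1)}\big)^{3q}\le\tfrac14,$$

because $\alpha\le1/6$ implies $\alpha(\nu-1)\ge15/\alpha$ and $\log(e\nu)\le3/\alpha$. Some list therefore avoids both bad events, and its anchor is the required $V$. ∎

For $n$ terminals, a direct union bound over the at most $(n+1)^{3q}$ anchors shows that all of them are good, with $t$ of the same order as for $\delta=1/(3n)$. Thus Algorithm 2 may use any anchor.

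Fix a good $V$, and put $V'=\Pi V$ and $Q=P_{V'}^\perp\Pi$. For $H\in\mathbb R^{d\times q}$ and $W\in\mathbb R^{t\times q}$, define

$$\operatorname{err}(E)=\max\big\{\|H^\top r-W^\top Qr\|:\ r\in P_V^\perp E,\ \|r\|\le1\big\}.$$

**Lemma A.3.** *For every $H$ with $\|H\|\le1$, there is a $W$ with $\|W\|\le1$ and columns orthogonal to $V'$ such that $\operatorname{err}(E)\le2\theta$ on terminals of mass at least $1-\alpha$. Conversely, for every $W$ with $\|W\|\le1$, there is an $H$ with $\|H\|\le1$ and columns orthogonal to $V$ satisfying the same conclusion.*

*Proof.* For $y\in s\mathcal T_V$ we have $y\perp V$ and $\|Qy\|=\min_{v\in V}\|\Pi(v+y)\|$. So (A.3) implies

$$\big|\|Qy\|-\|y\|\big|\le\theta\|y\|+\theta s/\sqrt q.\tag{A.4}$$

Let $\mathcal M$ be the set of matrices $M=\sum_E\pi(E)M_E$, where $\pi\in\mathcal P$, each $M_E\in\mathbb R^{d\times q}$ has columns in $P_V^\perp E$, and $\|M_E\|_*\le1$. This set is compact. It is convex because the constraints are convex in the variables $\pi$ and $\pi(E)M_E$.

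Let $M\in\mathcal M$, and let $(b_l)$ be any orthonormal basis of $\mathbb R^q$. Then $Mb_l\in s_l\mathcal T_V$, where $s_l^2=\sum_E\pi(E)\|M_Eb_l\|^2$. Since $\sum_ls_l^2\le1$, we have $\sum_ls_l\le\sqrt q$. Summing (A.4) gives

$$(1-\theta)\sum_l\|Mb_l\|-\theta\ \le\ \sum_l\|QMb_l\|\ \le\ (1+\theta)\sum_l\|Mb_l\|+\theta .$$

The nuclear norm of a matrix $A$ is the minimum of $\sum_l\|Ab_l\|$ over orthonormal bases. Taking minima and using $\|M\|_*\le1$, we obtain

$$\big|\|QM\|_*-\|M\|_*\big|\le2\theta\qquad\text{for all }M\in\mathcal M.\tag{A.5}$$

By duality of the operator and nuclear norms,

$$\max_{\pi\in\mathcal P}\sum_E\pi(E)\operatorname{err}(E)=\max_{M\in\mathcal M}\big(\langle H,M\rangle-\langle W,QM\rangle\big).\tag{A.6}$$

Given $H$, the minimax theorem shows that the minimum of (A.6) over $\|W\|\le1$ equals $\max_M(\langle H,M\rangle-\|QM\|_*)$. This is at most $2\theta$ by (A.5). Given $W$, the minimum over $\|H\|\le1$ is likewise at most $\max_M(\|QM\|_*-\|M\|_*)\le2\theta$. Replacing $W$ by $P_{V'}^\perp W$, or $H$ by $P_V^\perp H$, does not change the errors.

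Finally, suppose that the terminals with $\operatorname{err}(E)>2\theta$ had mass at least $\alpha$. Conditioning $\mu$ on them would give an element of $\mathcal P$ with average error above $2\theta$, a contradiction. ∎

We now prove the theorem. Given a query, take $V$ from Lemma A.2. By (A.3) with $s=0$, the map $\Pi:V\to V'$ is invertible. For $x$ in a regular terminal, write

$$x=a+r,\qquad \Pi x=\Pi a+b+r',$$

where $a=P_Vx$, $b=P_{V'}\Pi r$ and $r'=Qr$. Polarization gives $|\langle\Pi v,\Pi r\rangle|\le2\theta\|v\|\|r\|$ for $v\in V$. Hence

$$\|b\|\le3\theta\|r\|,\qquad\|r'\|=(1\pm4\theta)\|r\|.\tag{A.7}$$

For a matrix $A$ with $q$ columns and $\|A\|\le1$, let $\widetilde A$ denote the isometry $c\mapsto(Ac,(I-A^\top A)^{1/2}c)$. The two maps are defined as follows.

- For (i), let $HH^\top$ be the projector onto $P_V^\perp U$, and take $W$ from Lemma A.3. Write $u=v+Hc$ with $v=P_Vu$ and $c=H^\top u$. Set $\varphi(u)=\Pi v+\widetilde Wc$. Here $\|Hc\|=\|c\|$, so $\widetilde Hc=Hc$.
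- For (ii), let $WW^\top$ be the projector onto $P_{V'}^\perp U'$, and take $H$ from Lemma A.3. Write $u=\Pi v+Wc$ with $v\in V$ and $c=W^\top u$. Set $\psi(u)=v+\widetilde Hc$. Here $\widetilde Wc=Wc$.

Both maps are linear. In both cases the two distances to be compared are

$$D^2=\|a-v\|^2+\|r-\widetilde Hc\|^2,\qquad D'^2=\|\Pi(a-v)+b\|^2+\|r'-\widetilde Wc\|^2 .$$

Restrict to terminals that are covered, regular, and have error at most $2\theta$. They have mass at least $1-3\alpha=1-\delta$. Expand

$$\|r-\widetilde Hc\|^2=\|r\|^2+\|c\|^2-2\langle H^\top r,c\rangle,\qquad\|r'-\widetilde Wc\|^2=\|r'\|^2+\|c\|^2-2\langle W^\top r',c\rangle .$$

Then (A.7) and the error bound give

$$|D^2-D'^2|\le C\theta\big(\|a-v\|^2+\|r\|^2+\|c\|^2\big).\tag{A.8}$$

In case (i), coverage gives $\|r\|\le2D$. Also $\|a-v\|\le D$ and $\|c\|\le\|r\|+D\le3D$. So $|D^2-D'^2|=O(\theta)D^2$.

In case (ii), coverage gives $\|r'\|\le2D'$. Hence $\|r\|\le3D'$, $\|c\|\le3D'$, and $\|a-v\|\le(D'+\|b\|)/(1-\theta)\le2D'$. So $|D^2-D'^2|=O(\theta)D'^2$.

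The choice of $\theta$ completes the proof. ∎

### A.4 Proofs of Corollaries 5.4 and 5.5

For Corollary 5.4, apply Theorem 5.3 to the empirical distribution with $p=1$, $q=j+1$ and $\delta=1/(3n)$.

(a) Take $U=\operatorname{span}F$ and restrict $\varphi$ to $F$.

(b) Write the nearest point of $F'$ to $\Pi x_i$ as $B'c_i$. Take $\psi$ for $U'=\operatorname{span}F'$, and let $B$ consist of the first $d$ rows of $\psi B'$. Discarding the extra coordinates does not increase distances, so $\|x_i-Bc_i\|\le\rho_i$. Thus (2.1) holds, and Lemma 5.1 gives $\|x_i-B_Tc_i\|\le(1+\varepsilon)\rho_i$. The output lies in the affine hull of the selected data points, as in Section A.2.

(c) The matrix $A$ is a convex combination of projectors $P_U$ of rank at most $j+1$. Indeed, its eigenvalue vector lies in the polytope $\{\lambda\in[0,1]^d:\sum_i\lambda_i\le j+1\}$, whose vertices are integral. For each such $U$, let $A'_U$ be the upper-left $t\times t$ block of the projector onto $\varphi(U)$. Then

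$$(\Pi x)^\top(I-A'_U)\Pi x=\operatorname{dist}(\Pi x,\varphi(U))^2=(1\pm3\varepsilon)\,x^\top(I-P_U)x .$$

Take the same convex combination of the matrices $A'_U$.

For Corollary 5.5, apply Theorem 5.3 with $\delta/k$ in place of $\delta$. Map each of the $k$ flats and discard the extra coordinates. Outside a set of mass $\delta$, none of the $k$ distances increases by more than a factor $1+\varepsilon$. The exceptional set contributes at most $\delta$ to the loss. ∎

### A.5 Proof of Theorem 5.6

We first rule out linear maps. We use Gaussian vectors for this, as Larsen and Nelson (2016) did for pairwise distances. We then add points that force any embedding to be linear in a limit.

Set $m=j+1$ and $d=\lfloor n^{1/8}\rfloor$. The hypotheses imply $d\ge C(m/\varepsilon)^2\log d$.

**Lemma A.4.** *There are sets $Y_1,\dots,Y_m\subset\mathbb R^d$, each of size $d^4$, with the following properties.*

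1. *For all $v,v'$ in their union, $|\langle v,v'\rangle-\mathbf 1[v=v']|\le\varepsilon/m$, and the sets are disjoint.*
2. *Suppose $A\in\mathbb R^{t\times d}$ satisfies $\|Av\|=1\pm3\varepsilon$ on their union, and $\|A\sum_bv_b\|\ge(1-3\varepsilon)\sqrt m$ for every choice of $v_b\in Y_b$. Then $t\ge m\log d/(108\varepsilon)^2$.*

*Proof.* Draw all vectors independently from $\mathcal N(0,I/d)$. By Bernstein's inequality and a union bound, property 1 holds with probability at least $3/4$.

Consider the sets defined by two linear inequalities and one quadratic inequality in $\mathbb R^d$. This class has VC dimension $h=O(d^2)$. The $\varepsilon$-net theorem (Blumer et al., 1989) states that $C\rho^{-1}(h\log(1/\rho)+\log(1/\gamma))$ independent samples meet every set of measure at least $\rho$ in the class, with probability at least $1-\gamma$. Take $\rho=1/d$ and $\gamma=1/(4m)$. We can then fix sets $Y_b$ that satisfy property 1 and each meet every such set of measure at least $1/d$.

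Let $A$ be as in property 2. Put $\Gamma=AA^\top/d$, and let $P$ project onto the eigenvectors of $\Gamma$ with eigenvalue at least $1/(4t)$. Write $P^\perp=I-P$. For Gaussian $v$, the vectors $PAv$ and $P^\perp Av$ are independent, and $\mathbb E\|P^\perp Av\|^2\le1/4$. For $s\in\mathbb R^t$, consider the conditions

$$\|P^\perp Av\|^2\le\tfrac12,\qquad\langle P^\perp s,Av\rangle\le0,\qquad\langle Ps,Av\rangle\le-\frac{\|Ps\|}2\sqrt{\frac{\log d}t}.\tag{A.9}$$

The first two hold together with probability at least $1/4$, by Markov's inequality and symmetry. The third is independent of them. Since $\langle Ps,Av\rangle$ has variance at least $\|Ps\|^2/(4t)$, the third has probability at least $\Pr(\mathcal N(0,1)\ge\sqrt{\log d})\ge4/d$. So for every $s$, each $Y_b$ contains a vector satisfying (A.9).

Starting from $s_0=0$, choose $v_b\in Y_b$ satisfying (A.9) for $s=s_{b-1}$, and put $s_b=s_{b-1}+Av_b$. Define

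$$\Delta_b=\sum_{l\le b}\|PAv_l\|^2-\|Ps_b\|^2 .$$

By the third condition,

$$\Delta_{b+1}-\Delta_b\ge\|Ps_b\|\sqrt{(\log d)/t}\ge0.\tag{A.10}$$

By the second condition, $\|s_m\|^2\le\sum_b\|Av_b\|^2-\Delta_m$. The assumptions on $A$ therefore give

$$\Delta_m\le\big((1+3\varepsilon)^2-(1-3\varepsilon)^2\big)m=12\varepsilon m .$$

By the first condition, $\|PAv_b\|^2\ge(1-3\varepsilon)^2-1/2\ge0.4$. So for $b\ge m/2$,

$$\|Ps_b\|^2\ge0.2m-12\varepsilon m\ge m/9 .$$

There are $\lfloor m/2\rfloor\ge m/3$ integers $b$ with $m/2\le b\le m-1$. Summing (A.10) over them gives

$$12\varepsilon m\ge\frac m3\cdot\frac{\sqrt m}3\sqrt{\frac{\log d}t},$$

which is the claimed bound. ∎

*The point set.* Let $\kappa=d^{-2}$. Round each $v\in\bigcup_bY_b$ to $\tilde v\in\kappa\mathbb Z^d$, with $\|v-\tilde v\|_1\le1/d$. Join $0$ to each $\tilde v$ by a shortest lattice path, which has at most $2d^{5/2}$ edges.

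Add a new orthogonal coordinate $e_0$. Let $X_0$ consist of all path vertices, the point $e_0$, and the points $e_0+\kappa e_k$ for $1\le k\le d$. Each path edge $\{y,y+\kappa e_k\}$ forms a nondegenerate parallelogram with $\{e_0,e_0+\kappa e_k\}$.

For each such parallelogram and each of its two pairs of opposite sides, choose one side $\{a,b\}$ and add the far point $a+M(b-a)$. Call the resulting set $X_M$. Then

$$|X_M|\le6md^{13/2}+d+2\le d^8\le n .$$

*Passing to a linear map.* Let $t$ be the largest integer strictly below $m\log d/(108\varepsilon)^2$. Suppose that for every positive integer $M$, some $f_M:X_M\to\mathbb R^t$ satisfies (5.1). Translate so that $f_M(0)=0$. Pairwise distances are preserved up to $1\pm\varepsilon$, so along a subsequence $f_M$ converges on $X_0$ to an injective map $f$.

Consider a chosen side $\{a,b\}$ with opposite side $\{a',b'\}$. By (5.1), the image of its far point has three properties:

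- it lies on the line through $f_M(a)$ and $f_M(b)$;
- its distance from $f_M(a)$ tends to infinity;
- its distance from the line through $f_M(a')$ and $f_M(b')$ stays bounded.

Hence the two lines are parallel in the limit. Condition (5.1) also keeps $f(a')$ off the line through $f(a)$ and $f(b)$. So $f$ maps each of our parallelograms to a nondegenerate parallelogram, and on every path edge

$$f(y+\kappa e_k)-f(y)=f(e_0+\kappa e_k)-f(e_0).$$

Define $A\in\mathbb R^{t\times d}$ by $Ae_k=(f(e_0+\kappa e_k)-f(e_0))/\kappa$. Summing along the paths gives $f(\tilde v)=A\tilde v$. Since $\|Ae_k\|\le2$, we also have $\|A(v-\tilde v)\|\le2/d$.

*The contradiction.* We have $\|A\tilde v\|=(1\pm\varepsilon)\|\tilde v\|$, and therefore $\|Av\|=1\pm3\varepsilon$.

Now choose any $v_b\in Y_b$. By property 1, their Gram matrix is at least $(1-\varepsilon)I$. So whenever $\sum_b\lambda_b=1$,

$$\Big\|\sum_b\lambda_b\tilde v_b\Big\|\ge\Big(\sqrt{1-\varepsilon}-\frac{\sqrt m}d\Big)\|\lambda\|\ge\frac{1-\varepsilon}{\sqrt m}.$$

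Apply (5.1) with $x=0$ and $S=\{\tilde v_1,\dots,\tilde v_m\}$. The centroid of $f_M(S)$ then has norm at least $(1-\varepsilon)^2/\sqrt m$. Passing to the limit,

$$\Big\|A\sum_bv_b\Big\|\ge(1-\varepsilon)^2\sqrt m-\frac{2m}d\ge(1-3\varepsilon)\sqrt m .$$

This contradicts Lemma A.4 and the choice of $t$. So some $X_M$ has no embedding satisfying (5.1) in dimension $t$ or below. Since $\log d=\Theta(\log n)$, the theorem follows. ∎
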